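# A sketched Basic Procedure for linear feasibility: $\tilde O(m^{2/5})$ matrix–vector products and $\tilde O(m^{12/5})$ column reads per bit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a system $A^Ty\ge b$ of $n$ inequalities in $m$ unknowns. The real matrix $A$ has columns of norm at most 1, and is accessed by products $y\mapsto A^Ty$ and by reading single columns. We give a randomized rescaling method that, with high probability, either solves the system up to an error $\varepsilon$ or finds a subsystem with no solution of norm at most $R$. It uses $\tilde O(m^{2/5}\log(R/\varepsilon))$ products and $\tilde O(m^{12/5}\log(R/\varepsilon))$ column reads. So, for $n$ much larger than $m$, the number of operations with the whole matrix falls polynomially below the $\tilde O(\sqrt m\log(R/\varepsilon))$ bound of interior-point methods. We also prove that the exponent $2/5$ is optimal for the problem solved by our Basic Procedure. These are query bounds in exact real arithmetic; no improvement in running time is claimed.

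**Keywords:** linear feasibility, rescaling, query complexity, sketching, randomized algorithm

## 1 Introduction

Let $A$ be an $m\times n$ matrix with columns $a_1,\dots,a_n$. Exactly one of the problems

$$\text{find } x \text{ with } Ax=0,\ x>0, \tag{1}$$

$$\text{find } y \text{ with } A^Ty\ge 0,\ A^Ty\ne 0 \tag{2}$$

has a solution. We treat them through the more general problem

$$\text{find } y\in\mathbf R^m \text{ with } A^Ty\ge b. \tag{3}$$

Chubanov's method [6] for (1) and (2) has two levels. A Basic Procedure (BP) works to low accuracy, and a Main Algorithm (MA) rescales the data between its calls. Zhang and Roos [19] based the BP on the Mirror-Prox method. It then takes $O(n^{3/2})$ iterations per call, and it is called $O(nL)$ times for data of bit size $L$. Related methods appear in [10, 11, 17]. The expensive part of a Mirror-Prox iteration is a product with a matrix that involves all $n$ columns. This raises the question of how many such products are really needed.

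We study this question for $n$ much larger than $m$, where work on a few columns is of a different order from work on all of them. As in column generation, we distinguish a *product*, which returns $A^Ty$ for a chosen $y$, from a *read*, which returns one column. The number of reads may be polynomial in $m$, but should depend only polylogarithmically on $n$.

Trivially, $m$ products reveal $A$. Clarkson's algorithm [7] uses $O(m\log n)$ products. The interior-point method of Lee and Sidford [15] takes $\tilde O(\sqrt m)$ iterations per bit of accuracy, each of which operates on the whole matrix. We know of no published high-accuracy method with a smaller exponent for this count. Smaller counts are known when a polynomial dependence on $1/\varepsilon$ is accepted [3, 12, 13]. The recent algorithm in [21] concerns a different measure, the running time for an explicit matrix.

Our main result is Theorem 7.3. It says that, for columns of norm at most 1, a randomized algorithm solves (3) to accuracy $\varepsilon$, or excludes solutions of norm at most $R$, with

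$$\tilde O\big(m^{2/5}\log(R/\varepsilon)\big)\ \text{products and}\ \tilde O\big(m^{12/5}\log(R/\varepsilon)\big)\ \text{reads}.$$

Here $\tilde O$ hides polylogarithmic factors in $m$, $n$, $\log(R/\varepsilon)$ and the inverse failure probability. The bound is of interest when $\log(R/\varepsilon)\ll m^{3/5}$ and $n$ exceeds the number of reads. It does not lower the arithmetic cost, because the algorithm repeatedly scans the products that it has stored.

The exponent arises as follows. The BP searches the convex hull of known vectors of length at most $W$. It knows $A^Ty$ for all $y$ in the span $Y$ of its earlier products. With $t$ further random products, made once, it can estimate $A^Ty$ up to distance about $\sqrt t$ from $Y$. With step size $1/t$, it can therefore test targets up to distance $t^{3/2}$ from $Y$. If none is acceptable it obtains a cut, and we show that only about $W/t^{3/2}$ cuts can occur. The choice $t=W^{2/5}$ balances these costs. The MA then keeps $W=\tilde O(m)$ while halving the error.

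Several ingredients are known.

- Alternating short steps with long moves is a form of ball-oracle acceleration [2, 3].
- Rejection sampling from a softmax distribution, and its use with sketches, come from [1, 4].
- The weights in Section 3 are those of [5].
- Section 7 uses sampling and halving ideas from [7, 8], a determinant argument from [9], and multi-rank updates as in [10, 11].
- The lower bound uses a hidden chain, in the tradition of [14, 16].

The new elements are the bound on the number of cuts and a rescaling that needs only polylogarithmically many calls of the BP per bit.

Section 2 fixes the model. Sections 3 and 4 prepare for the BP, which is analyzed in Section 5. Sections 6 and 7 contain the MA. Section 8 shows that the BP is optimal up to logarithmic factors, and Section 9 has some final remarks.

## 2 Preliminaries

We assume $n\ge2$ and $\|a_j\|\le1$ for all $j$. The vector $b$ is known. We write

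$$r_j(y)=b_j-a_j^Ty$$

and call $y$ an *$\varepsilon$-solution* if $r_j(y)\le\varepsilon$ for all $j$. For positive definite $H$ we put $\|y\|_H=(y^THy)^{1/2}$. The orthogonal projection onto a subspace $Y$ is $\Pi_Y$. The letter $C$ denotes absolute constants.

Only products and reads are counted. The other operations are real arithmetic, elementary functions, random draws, and the exact solution of explicit convex quadratic programs with at most one quadratic constraint. Their number and size are polynomial in $m$, $n$, $\log(R/\varepsilon)$ and $\log(1/\delta)$, where $\delta\le\frac12$ is the failure probability.

Besides the Azuma–Hoeffding inequality and basic VC theory, we need two standard facts. The first is Bernstein's inequality for products of Gaussian variables [18, Chapter 2].

**Lemma 2.1** *Let $g_1,\dots,g_t$ be independent standard Gaussian vectors. For fixed $a$, $v$ and $x>0$, with probability at least $1-2e^{-x}$,*

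$$\Big|\frac1t\sum_{i=1}^t(a^Tg_i)(g_i^Tv)-a^Tv\Big|\le C\|a\|\|v\|\Big(\sqrt{x/t}+x/t\Big).$$

The second is the regret bound for projected gradient steps [20].

**Lemma 2.2** *Let $X$ be closed and convex, with diameter at most $2W$. Let $z_1\in X$, and let $z_{\tau+1}$ be the projection of $z_\tau+(2W/\sqrt T)a_{j_\tau}$ onto $X$, for arbitrary indices $j_\tau$. Then every $z\in X$ satisfies*

$$\sum_{\tau=1}^T\big(r_{j_\tau}(z_\tau)-r_{j_\tau}(z)\big)\le 2W\sqrt T.$$

## 3 Cuts and their number

Let $D$ be a finite subset of the unit ball, and let $Z\subseteq W\operatorname{conv}D$ be nonempty, compact and convex. Suppose that $\operatorname{dist}(Z,Y)>\Lambda$ for a subspace $Y$ and some $\Lambda>0$. Take $z'\in Z$ nearest to $Y$, and let $u$ be the unit vector along $z'-\Pi_Yz'$. Optimality of $z'$ gives

$$u\perp Y,\qquad u^Tz>\Lambda\quad\text{for all } z\in Z. \tag{4}$$

We call $u$ a *cutting vector*.

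If each cutting vector is added to $Y$, these vectors are orthonormal, and so there are at most $(W/\Lambda)^2$ of them. Adding one more vector to $Y$ after each cut removes the square.

**Lemma 3.1** *Let $u_1,\dots,u_k$ be orthonormal, and define*

$$\pi_d^{(i)}=\prod_{l\le i}\big(1+\tfrac12u_l^Td\big),\qquad d\in D.$$

*If each $u_i$ is orthogonal to $\sum_d\pi_d^{(i-1)}d$, then*

$$\sum_{i=1}^ku_i^Tz\le W\big(2\ln|D|+\tfrac12\big)\qquad\text{for all } z\in W\operatorname{conv}D.$$

**Proof:** The weights are positive, and the hypothesis says that their sum does not change with $i$. Hence $\pi_d^{(k)}\le|D|$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\sum_i(u_i^Td)^2\le1$ by orthonormality. Therefore

$$\ln|D|\ge\ln\pi^{(k)}_d\ge\tfrac12\sum_iu_i^Td-\tfrac14.$$

This is the claim for $z=Wd$, and the general case follows by convexity. □

## 4 A smoothed saddle point problem

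Minimizing $\max_jr_j(y)$ is a bilinear saddle point problem in $y$ and a probability vector $p$. We smooth it with the entropy $\operatorname{Ent}(p)=-\sum_jp_j\ln p_j$. For $\beta>0$ let

$$f(y)=\max_p\Big\{p^Tr(y)+\frac{\operatorname{Ent}(p)}{\beta}\Big\}=\frac1\beta\ln\sum_je^{\beta r_j(y)}.$$

The maximizer $p(y)$ has entries proportional to $e^{\beta r_j(y)}$. The function $f$ is convex, and it exceeds $\max_jr_j$ by an amount between $0$ and $(\ln n)/\beta$.

**Lemma 4.1** *If $y'=(1-\alpha)y+\alpha z$ with $\alpha\in[0,1]$, then*

$$f(y')\le(1-\alpha)f(y)+\alpha\Big(p(y')^Tr(z)+\frac{\ln n}\beta\Big).$$

**Proof:** With $p=p(y')$ we have

$$f(y')=(1-\alpha)\Big(p^Tr(y)+\frac{\operatorname{Ent}(p)}\beta\Big)+\alpha\Big(p^Tr(z)+\frac{\operatorname{Ent}(p)}\beta\Big).$$

The first bracket is at most $f(y)$, and $\operatorname{Ent}(p)\le\ln n$. □

Rough estimates of the violations suffice to sample exactly from $p(y')$.

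**Lemma 4.2** *Suppose that $|\tilde r_j-r_j(y')|\le1/\beta$ for all $j$. Propose $j$ with probability proportional to $e^{\beta\tilde r_j}$, read $a_j$, and accept $j$ with probability $e^{\beta(r_j(y')-\tilde r_j)-1}$. Then acceptance has probability at least $e^{-2}$, and an accepted index has distribution $p(y')$.*

**Proof:** The acceptance probability lies in $[e^{-2},1]$. Its product with the proposal probability is proportional to $e^{\beta r_j(y')}$. □

## 5 The Sketched Basic Procedure

The input consists of a finite set $D$ in the unit ball, a number $W\ge1$, a tolerance $\eta\in(0,1]$, and a polytope $Z\subseteq W\operatorname{conv}D$. The polytope is given explicitly, possibly as a projection. The BP must return either

(i) an $\eta$-solution in $Z$, or

(ii) a set of read columns whose inequalities $r_j\le0$ have no common solution in $Z$.

If $Z$ is empty, or some $b_j>W$, then (ii) is immediate. If $b_j<-W$ we replace $b_j$ by $-W$; both versions of this inequality hold throughout $Z$. So we may assume that $|r_j|\le2W$ on $Z$.

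With a sufficiently small absolute constant $c_0>0$, define

$$\kappa=\frac W\eta,\qquad \ell=\ln\frac{4n\kappa|D|}{\delta},\qquad t=\lceil\kappa^{2/5}\ell\rceil,\qquad\alpha=\frac1t,$$

$$\Lambda=c_0\eta\kappa^{3/5},\qquad\beta=\frac{4\ln n}\eta,\qquad K=\lceil t\ln(4\kappa)\rceil,\qquad T=\lceil\kappa^2\ell/c_0\rceil.$$

Whenever a vector is added to $Y$ we compute its product. Thus $A^Ty$ is known for every $y\in Y$.

**Algorithm 1: Sketched Basic Procedure**

1. Choose $y\in Z$. Set $\pi_d=1$ for all $d\in D$, and $Y=\operatorname{span}\{y,\sum_dd\}$.
2. Draw standard Gaussian vectors $g_1,\dots,g_t$ and compute their products. These vectors are not added to $Y$.
3. While fewer than $K$ trials have been accepted, do the first of the following that applies.
   - If $Z=\emptyset$, return the indices drawn so far.
   - **Cut.** If $\operatorname{dist}(Z,Y)>\Lambda$, take $u$ as in (4). Multiply each $\pi_d$ by $1+\frac12u^Td$. Add $u$ and $\sum_d\pi_dd$ to $Y$.
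   - **Trial.** Otherwise:
     - Put $X=\{z\in Z:\operatorname{dist}(z,Y)\le\Lambda\}$ and choose $z_1\in X$.
     - For $\tau=1,\dots,T$, draw $j_\tau$ from $p((1-\alpha)y+\alpha z_\tau)$ and define $z_{\tau+1}$ as in Lemma 2.2.
     - Add the inequalities $r_{j_\tau}\le0$ to $Z$.
     - If the new $Z$ meets $X$, *accept* the trial: replace $y$ by $(1-\alpha)y+\frac\alpha T\sum_{\tau\le T}z_\tau$ and add it to $Y$.
4. Return $y$.

The draws are implemented without new products. The point $y'=(1-\alpha)y+\alpha z_\tau$ can be written as $y''+v$, where

$$y''\in Y,\qquad v=\alpha(z_\tau-\Pi_Yz_\tau),\qquad\|v\|\le\Lambda/t.$$

We repeat the experiment of Lemma 4.2 until it accepts, using the estimates

$$\tilde r_j=r_j(y'')-\frac1t\sum_{i=1}^t(a_j^Tg_i)(g_i^Tv). \tag{5}$$

Acceptance probabilities above 1 are truncated. Rejected proposals play no further role in the algorithm.

**Lemma 5.1** *Algorithm 1 makes $O(\kappa^{2/5}\ell)$ cuts and $O(\kappa^{2/5}\ell^2)$ trials.*

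**Proof:** The cutting vectors satisfy the hypotheses of Lemma 3.1. Consider the moment of the $k$-th cut and take any $z\in Z$. Since $Z$ only shrinks, (4) gives $u_i^Tz>\Lambda$ for every $i\le k$. Hence

$$k<\frac W\Lambda\big(2\ln|D|+\tfrac12\big)=O(\kappa^{2/5}\ell).$$

A trial that is not accepted leaves no point of $Z$ within distance $\Lambda$ of $Y$. It is therefore followed by a cut or by termination. At most $K=O(\kappa^{2/5}\ell^2)$ trials are accepted. □

**Theorem 5.2** *With probability at least $1-\delta$, Algorithm 1 achieves (i) or (ii) with $O(\kappa^{2/5}\ell^2)$ products and $O(\kappa^{12/5}\ell^4)$ reads.*

**Proof:** We first study an ideal run, in which each $j_\tau$ is drawn exactly from the prescribed distribution without using the $g_i$. In the union bounds below, Lemma 5.1 allows us to give each event a failure probability $O(e^{-x})$, where $x=O(\ell\ln(1/c_0))$.

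An output of type (ii) is clearly correct. Consider a trial, and write $p_\tau$ for the distribution of $j_\tau$. If the trial is accepted, some $z\in X$ satisfies all the drawn inequalities. By Lemma 2.2,

$$\frac1T\sum_\tau r_{j_\tau}(z_\tau)\le\frac{2W}{\sqrt T}.$$

The numbers $p_\tau^Tr(z_\tau)-r_{j_\tau}(z_\tau)$ are martingale differences bounded by $4W$. So with probability at least $1-\delta/3$, their average is at most $4W\sqrt{2x/T}$ in every trial. For small $c_0$, every accepted trial then has

$$\frac1T\sum_\tau p_\tau^Tr(z_\tau)\le\frac\eta4.$$

By Lemma 4.1 and the convexity of $f$, the new iterate $y^+$ satisfies

$$f(y^+)-\frac\eta2\le(1-\alpha)\Big(f(y)-\frac\eta2\Big).$$

Initially $f(y)-\eta/2\le2W$, and $(1-\alpha)^K\le1/(4\kappa)$. Hence the final $y$ has $f(y)\le\eta$. It lies in the original $Z$, being a convex combination of points of that set.

Next we compare the ideal run with the implemented one. The ideal run is independent of the $g_i$, so Lemma 2.1 applies to every column at each of its points. With probability at least $1-\delta/3$, all the errors in (5) at those points are at most

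$$C\,\frac\Lambda t\Big(\sqrt{x/t}+x/t\Big)=O\Big(c_0\ln(1/c_0)\,\frac\eta\ell\Big).$$

For small $c_0$ this is at most $1/\beta$.

Now fix the $g_i$. At any point where the errors are at most $1/\beta$, Lemma 4.2 shows that the implemented draw has the ideal distribution. The two runs can therefore be coupled to agree until the ideal run first reaches a point with a larger error. So they agree throughout with probability at least $1-\delta/3$. Except with a further probability $\delta/3$, every draw takes $O(\ell)$ reads.

There are $t+2$ initial products, two for each cut, and one for each accepted trial. Each trial makes $T$ draws. Lemma 5.1 now gives both bounds. □

## 6 Bounding the slacks of a sample

We turn to the MA. Let $0<\varepsilon\le1\le R$. From now on we use the parameters

$$E=\lceil\log_2(2R/\varepsilon)\rceil,\qquad\ell=\lceil\ln(8mnE/\delta)\rceil,\qquad N=\lfloor\log_2n\rfloor+1,$$

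$$s=100m\ell,\qquad I=\lceil\log_2(6s)\rceil,\qquad\Gamma=8N,\qquad W=64Ns\Gamma I^2.$$

In particular $W=O(m\ell^5)$.

Let $\Omega$ be the set of all $y$ with $\|y\|\le R$ that satisfy the inequalities of the columns read so far. This set can only shrink. A *state* consists of a number $\mu$, points $y_0$ and $\hat y$, a positive definite matrix $H$, and a finite set $D$ containing $0$, such that

$$\sigma_j:=\mu-r_j(y_0)>0\quad\text{and}\quad\|a_j\|_{H^{-1}}\le\sigma_j\qquad\text{for all } j, \tag{6}$$

$$\|d\|_H\le1\quad\text{for all } d\in D,\qquad\Omega\subseteq\mathcal K:=\hat y+W\operatorname{conv}D. \tag{7}$$

We define the scaled columns and the shifted, scaled slacks by

$$\bar a_j=\frac{a_j}{\sigma_j},\qquad q_j(y)=1-\frac{r_j(y)}{\sigma_j}.$$

The $j$-th inequality is then $q_j(y)\ge1$. After the substitution $y=\hat y+H^{-1/2}z$, conditions (6) and (7) let us apply the BP to the inequalities $q_j\ge\lambda$, for any $\lambda$, over any explicit polytope in $\mathcal K$. Products and reads for the transformed matrix each cost one for $A$. Computing $\sigma$ and the transformed right-hand side costs two products.

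The next lemma divides a sample of columns into two parts. The columns in the first part all have large slack at one approximate solution. Those in the second part have small total slack at every point of $\Omega$.

**Lemma 6.1** *Let $S$ be a list of $s$ read columns, possibly with repetitions. Suppose that all calls of the BP succeed. With at most $I^2+1$ calls, each with tolerance $1/(2I)$, we either establish that $\Omega=\emptyset$ or find a point $v$ with the following properties. First, $q_j(v)\ge\frac12$ for all $j$. Second, the sublist $B=\{j\in S:q_j(v)\le\Gamma\}$ satisfies*

$$\sum_{j\in B}q_j(y)\le6s\Gamma I^2\qquad\text{for all } y\in\Omega, \tag{8}$$

*where $\Omega$ is taken after the calls.*

**Proof:** First call the BP for $q_j\ge1$ over $\mathcal K$. In case (ii), $\Omega$ is empty by (7). Otherwise record the returned point. For $0\le i\le I$ define

$$h_i=2^i\,\Gamma I^2,\qquad\tau_i=2sh_0(1+1/I)^i,\qquad\lambda_i=\frac12+\frac i{2I}.$$

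We keep a list $U$, initially $S$. For the current $U$ we write

$$\phi_i(y)=\sum_{j\in U}\min\{q_j(y),h_i\},$$

which is a concave piecewise linear function.

We perform stages $i=1,\dots,I$. In stage $i$ we repeatedly call the BP for the inequalities $q_j\ge\lambda_i$ over the polytope $\{y\in\mathcal K:\phi_i(y)\ge\tau_i\}$. When it returns a point $y$, we record that point and delete from $U$ all $j$ with $q_j(y)>h_{i-1}$. The stage ends when the BP returns (ii). At that moment,

$$y\in\mathcal K\ \text{ and }\ q_j(y)\ge\lambda_i\text{ for all read } j\quad\Longrightarrow\quad\phi_i(y)<\tau_i. \tag{9}$$

This also holds for $i=0$, because $\phi_0\le sh_0$.

We claim that a stage records fewer than $I$ points. Suppose that stage $i$ records $y^1,\dots,y^I$, with average $\bar y$. All these points lie in $\mathcal K$ and satisfy $q_j\ge\lambda_{i-1}\ge\frac12$ for every $j$. Let $U^k$ be the list used when $y^k$ was found. For $j\in U^1$ put

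$$\psi_j=\frac1I\sum_{k:\,j\in U^k}\min\{q_j(y^k),h_i\}.$$

Then $\sum_j\psi_j\ge\tau_i$ and $\psi_j\le q_j(\bar y)$. At most one term in $\psi_j$ exceeds $h_{i-1}$, because $j$ is deleted when this happens, and that term is at most $2h_{i-1}$. Thus $\psi_j\le(1+1/I)h_{i-1}$. It follows that

$$\sum_{j\in U^1}\min\{q_j(\bar y),h_{i-1}\}\ge\frac{\tau_i}{1+1/I}=\tau_{i-1}.$$

This contradicts (9) for stage $i-1$. The claim follows, and with it the bound on the number of calls.

Let $v$ be the average of all recorded points. There are at most $I^2$ of them, and each has $q_j\ge\frac12$ for all $j$. A deleted index has $q_j>h_0$ at one of these points, so it has $q_j(v)>h_0/I^2=\Gamma$. Hence $B$ is contained in the final list $U$.

Finally let $y\in\Omega$. Since $\lambda_I=1$, (9) gives $\phi_I(y)<\tau_I\le6sh_0\le h_I$. All terms of $\phi_I(y)$ are positive, so none of them reaches the cap $h_I$. This proves (8). □

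## 7 The Main Algorithm

Each phase of the MA halves $\mu$. To do so, it applies Lemma 6.1 to random samples until every column either has large slack or is short in a new metric.

**Algorithm 2: Main Algorithm**

1. If some $b_j>R$, read and return that column. Otherwise set $\mu=2R$, $y_0=\hat y=0$, $H=R^{-2}\mathrm{Id}$ and $D=\{0,\pm Re_1,\dots,\pm Re_m\}$.
2. While $\mu>\varepsilon$, set $J=\{1,\dots,n\}$ and do the following.
   - For $\nu=1,2,\dots$, until $J$ is empty:
     - Draw a list $S$ of $s$ independent uniform indices from $J$, and read these columns.
     - Apply Lemma 6.1. If it establishes $\Omega=\emptyset$, return the read columns. Otherwise call its output $v_\nu,B_\nu$.
     - Put $M_\nu=\frac1{16}H+64\sum_{j\in B_\nu}\bar a_j\bar a_j^T$. Estimate all the numbers $\bar a_j^TM_\nu^{-1}\bar a_j$ within a factor 2.
     - Delete from $J$ each $j$ with $q_j(v_\nu)>\Gamma$, and each $j$ whose estimate is at most $\frac1{32}$.
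   - Rescale according to (10)–(12) below.
3. Return $y_0$.

By Lemma 2.1, the estimates can be obtained from $O(\ell)$ products with vectors $M_\nu^{-1/2}g$, where $g$ is a fresh Gaussian vector. One more product gives all the values $q_j(v_\nu)$.

To define the rescaling, let $\bar v$ be the average of the $v_\nu$, and let $B$ be the concatenation of the $B_\nu$. The new state is

$$\mu'=\frac\mu2,\qquad y_0'=\frac{y_0+\bar v}2,\qquad H'=\frac1{16}H+64\sum_{j\in B}\bar a_j\bar a_j^T, \tag{10}$$

$$\hat y'=H'^{-1}\Big(\frac1{16}H\hat y+64\sum_{j\in B}\Big(\frac{b_j}{\sigma_j}-1\Big)\bar a_j\Big), \tag{11}$$

$$D'=\big\{\tfrac14H'^{-1}Hd:d\in D\big\}\cup\big\{8H'^{-1}\bar a_j:j\in B\big\}. \tag{12}$$

**Lemma 7.1** *Outside an event of probability at most $e^{-11\ell}$, a completed inner round with correct estimates at least halves $|J|$.*

**Proof:** Fix a set $F\subseteq J$. Go through the sampled indices in order. Start with $M=H/16$, and add $64\bar a_j\bar a_j^T$ whenever the sampled $j$ lies in $F$. Call $j\in F$ *long* if $\bar a_j^TM^{-1}\bar a_j>\frac1{64}$ for the current $M$. The set of long indices only shrinks.

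Sampling a long index more than doubles $\det M$. On the other hand, (6) and the arithmetic–geometric mean inequality give

$$\frac{\det M}{\det(H/16)}\le\Big(1+\frac{1024s}m\Big)^m\le2^{s/4},$$

where we used $s\ge100m$. So at most $s/4$ of the samples are long when drawn.

As long as more than $|J|/2$ indices are long, each sample is long with conditional probability above $\frac12$. By Hoeffding's inequality, the probability that more than $|J|/2$ indices are still long at the end is at most $e^{-s/8}$.

As $v$ ranges over $\mathbf R^m$, the sets $\{j\in J:q_j(v)\le\Gamma\}$ form a family of VC dimension at most $m$. There are therefore at most $(n+1)^m$ of them. Except with probability $(n+1)^me^{-s/8}\le e^{-11\ell}$, each of these sets ends with at most $|J|/2$ long indices.

For the set determined by $v_\nu$, the final matrix is $M_\nu$. Every index that remains in $J$ belongs to that set and is long. □

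So, with high probability, a phase has at most $N$ rounds.

**Lemma 7.2** *Suppose that a completed phase has at most $N$ rounds, and that its BP calls and estimates are correct. Then (10)–(12) define a state.*

**Proof:** By (10),

$$\sigma_j'=\tfrac12\big(\sigma_j-r_j(\bar v)\big)=\tfrac12\sigma_jq_j(\bar v)\ge\tfrac14\sigma_j.$$

If $j$ was deleted because $q_j(v_\nu)>\Gamma$, then $q_j(\bar v)\ge\Gamma/N=8$. Since $H'\succeq H/16$, we obtain

$$\|a_j\|_{H'^{-1}}\le4\sigma_j\le\sigma_j'.$$

Otherwise $\bar a_j^TM_\nu^{-1}\bar a_j\le\frac1{16}$ for some $\nu$. Since $H'\succeq M_\nu$, we obtain $\|a_j\|_{H'^{-1}}\le\sigma_j/4\le\sigma'_j$. This proves (6).

For $d\in D$ we have

$$\|\tfrac14H'^{-1}Hd\|_{H'}=\tfrac14\|Hd\|_{H'^{-1}}\le\|d\|_H\le1.$$

For $j\in B$, the relation $H'\succeq64\bar a_j\bar a_j^T$ gives $\|8H'^{-1}\bar a_j\|_{H'}\le1$. Clearly $0\in D'$.

Now let $y\in\Omega$. Substituting $\bar a_j^Ty=q_j(y)+b_j/\sigma_j-1$ in the expression for $H'y$ yields

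$$y-\hat y'=\frac14\cdot\frac14H'^{-1}H(y-\hat y)+\sum_{j\in B}8q_j(y)\cdot8H'^{-1}\bar a_j.$$

The first term lies in $\frac W4\operatorname{conv}D'$. The coefficients $8q_j(y)$ are positive, and by (8) their sum is at most $48Ns\Gamma I^2=\frac34W$. Hence $y-\hat y'\in W\operatorname{conv}D'$, which proves (7). □

We can now prove the main result.

**Theorem 7.3** *Let $A$ be a real $m\times n$ matrix with columns of norm at most 1, and let $0<\varepsilon\le1\le R$. With probability at least $1-\delta$, Algorithm 2 returns either an $\varepsilon$-solution of (3), or a set of read columns whose inequalities have no solution of norm at most $R$. On this event it uses*

$$O\big(m^{2/5}E\,\ell^{8}\big)\ \text{products}\qquad\text{and}\qquad O\big(m^{12/5}E\,\ell^{22}\big)\ \text{reads},$$

*where $E=\lceil\log_2(2R/\varepsilon)\rceil$ and $\ell=\lceil\ln(8mnE/\delta)\rceil$.*

**Proof:** A return in step 1 is correct because $\|a_j\|\le1$. Otherwise $\sigma_j=2R-b_j\ge R$, and the ball of radius $R$ lies in $\sqrt m\operatorname{conv}D$. So the initial data form a state.

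Give each BP call the failure probability $\delta/(3EN(I^2+1))$. By Lemmas 7.1 and 7.2 and a union bound, the following hold with probability at least $1-\delta$: all calls and estimates succeed, each phase has at most $N$ rounds, and (6) and (7) are maintained.

On this event, a return inside a phase is correct because $\Omega=\emptyset$. If there is no such return, then $\mu\le\varepsilon$ after $E$ phases, and (6) gives $r_j(y_0)<\varepsilon$ for all $j$.

Each phase makes $O(\ell^3)$ calls of the BP. In each call $\kappa=2IW=O(m\ell^6)$ and $|D|\le2m+1+ENs$. The logarithmic parameter in Theorem 5.2 is therefore $O(\ell)$. That theorem gives the stated totals, which dominate the remaining products and reads. □

We return to (1) and (2). For columns of unit length, let

$$\rho(A)=\max_{\|y\|=1}\min_ja_j^Ty.$$

Let $P_A$ be the orthogonal projection onto the null space of $A$.

**Corollary 7.4** *Suppose that the columns have unit length and $|\rho(A)|\ge\rho$ for a known $\rho>0$. Then, with high probability, one can find either a solution of (2) or a vector $x$ such that $P_Ax$ solves (1). This takes $\tilde O(m^{2/5}\log(n/\rho))$ products, $\tilde O(m^{12/5}\log(n/\rho))$ reads, and one evaluation of $A\mathbf 1$.*

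**Proof:** Apply Theorem 7.3 with $b=\rho\mathbf 1$, $R=1$ and $\varepsilon=\rho/2$. A returned point solves (2). If no point is returned, then $\rho(A)<\rho$, and hence $\rho(A)\le-\rho$.

In that case apply the theorem to

$$A^Ty\ge0,\qquad (A\mathbf 1/n)^Ty\ge1/n,$$

with $R=2/\rho$ and $\varepsilon=\rho/(3n)$. An $\varepsilon$-solution of the first $n$ inequalities has $\|y\|\le1/(3n)$, so it violates the last by more than $\varepsilon$. Thus we obtain columns $A_S$ such that $(A\mathbf 1)^Ty<1$ whenever $A_S^Ty\ge0$ and $\|y\|\le2/\rho$.

By conic duality, $\|A\mathbf 1+A_Sx_S\|<\rho/2$ for some $x_S\ge0$. Extend $x_S$ by zeros and put $x=\mathbf 1+x_S$. The smallest singular value of $A$ is at least $\rho$, so $\|x-P_Ax\|<\frac12$. Hence $P_Ax>0$. □

## 8 Optimality of the Basic Procedure

We show that no polynomial number of reads can improve the exponent in Theorem 5.2. The proof rests on the difficulty of noticing one shifted column. We write TV for total variation distance.

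**Lemma 8.1** *Consider $n_0$ independent Gaussian columns with arbitrary means and covariance $\mathrm{Id}/(4m)$. Fix a vector $v$. Suppose that a deterministic algorithm reads at most $Q\ge1$ columns, and that the span $Y$ of its product vectors always satisfies $4m\|\Pi_Yv\|^2\le1$. Then adding $v$ to a uniformly random column changes the distribution of its transcript by at most $4\sqrt{Q/n_0}$ in TV.*

**Proof:** We may take the product vectors to be orthonormal. Without the shift, each product reveals a fresh, independent Gaussian value for every unread column.

Let $L_j$ be the likelihood ratio, shifted against unshifted, of the values revealed for column $j$ before it is read. At each product these ratios are multiplied by conditionally independent factors of mean 1. Hence $\mathbf EL_j=1$, and $\mathbf EL_iL_j=1$ for $i\ne j$. The squared standardized shifts sum to at most 1, so $\mathbf EL_j^2\le e$.

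The distribution with the shift dominates the measure with density $\frac1{n_0}\sum_{j\text{ unread}}L_j$. By the Cauchy–Schwarz inequality, the distance is therefore at most

$$\mathbf E\Big|1-\frac1{n_0}\sum_jL_j\Big|+\frac1{n_0}\mathbf E\sum_{j\text{ read}}L_j\le\sqrt{\frac e{n_0}}+\sqrt{\frac{eQ}{n_0}}.\qquad\square$$

**Theorem 8.2** *Let $Q\ge k\ge2$. There are $W=O(k^{5/2})$, $m=O(k^4\log Q)$, $n=Q^{O(1)}$, a set $D$ of $Q^{O(1)}$ vectors in the unit ball, a vector $b$, and two distributions of $m\times n$ matrices with the following properties.*

*(i) Under the first, with probability at least $0.9$, all columns have norm at most 1 and (3) has a solution in $W\operatorname{conv}D$.*

*(ii) Under the second, with probability at least $0.9$, all columns have norm at most 1 and (3) has no 1-solution.*

*(iii) For every randomized algorithm with at most $k$ products and $Q$ reads, the two output distributions are within $0.1$ in TV.*

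**Proof:** With a small constant $c_1$ and then a large constant $C_1$, put

$$\theta=\frac{c_1}{\sqrt k},\qquad h=\frac{4(k+1)}\theta,\qquad W=8h(k+1),\qquad m=\lceil C_1k^4\ln Q\rceil,$$

$$M=\lceil m(W+1)^2\rceil,\qquad\zeta=\frac1{40(k+1)^2}.$$

Call $c$ *visible* in $Y$ if $\|\Pi_Yc\|>1/(4\theta\sqrt m)$. If $\dim Y\le k$, a vector with distribution $\mathcal N(0,\mathrm{Id}/(4m))$ is visible with probability at most $\zeta/2$. Visibility is a quadratic threshold condition, and such conditions have VC dimension $O(m^2)$.

Drawing $\Theta(m^2/\zeta^2)$ such vectors therefore gives, with positive probability, a set $D$ with the following properties.

- In every subspace of dimension at most $k$, at most a fraction $\zeta$ of $D$ is visible.
- The Gram matrix of $D$ differs entrywise from $\frac14\mathrm{Id}$ by $O(\sqrt{\ln|D|/m})$.

Fix such a set. Draw $c_0,\dots,c_k$ independently and uniformly from $D$, and put $c_{k+1}=0$. The system consists of the inequalities

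$$c_0^Ty\ge h,\qquad\pm y_i\ge-W\quad(i\le m),\qquad a_j^Ty\ge-1\quad(j\le n_0).$$

The $a_j$ start as independent $\mathcal N(0,\mathrm{Id}/(4m))$ vectors, and $n_0=\lceil10^4Q(k+1)^4M^2\rceil$.

To *plant link $i$*, add $\theta(c_i-c_{i-1})$ to each of $M$ independently and uniformly chosen columns $a_j$. Let $\mathcal P_i$ be the distribution in which links $1,\dots,i$ are planted. The two distributions in the theorem are $\mathcal P_k$ and $\mathcal P_{k+1}$. With probability at least $0.98$, the $c_i$ are distinct, the chosen positions are distinct, and all columns have norm at most 1.

For (i), take $y=8h\sum_{i=0}^kc_i\in W\operatorname{conv}D$. The bound on the Gram matrix gives

$$\|y\|=O(k^2),\qquad c_0^Ty\ge h,\qquad\theta\,|(c_i-c_{i-1})^Ty|\le\tfrac12\quad(1\le i\le k).$$

With probability at least $0.98$, the Gaussian part of every $a_j$ has inner product at most $\frac12$ with $y$ in absolute value. Then $y$ is a solution.

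For (ii), note that a 1-solution has $\|y\|\le\sqrt M$. With probability at least $0.98$, the Gaussian parts of the columns of each link have an average of norm at most $M^{-1/2}$. Averaging the inequalities of link $i$ then gives $\theta(c_i-c_{i-1})^Ty\ge-3$. Summing over $i\le k+1$ gives

$$c_0^Ty\le3(k+1)/\theta<h-1,$$

which is a contradiction.

For (iii), fix the random choices of the algorithm. Let $T_i$ be its transcript before the answer to product $i+1$. Let $Y_i$ be the span of its first $i$ product vectors, which is determined by $T_{i-1}$. Let $\Delta_i$ be the largest TV distance between the distributions of $(T_i,c_0,\dots,c_k)$ under $\mathcal P_i$ and under $\mathcal P_{i'}$, over all $i'\ge i$. Put $\Delta_{-1}=0$.

Let $V_i$ be the event that one of $c_i,\dots,c_k$ is visible in $Y_i$. The event $V_0$ is empty. For $i\ge1$, these vectors are independent of $T_{i-1}$ under $\mathcal P_{i-1}$. Therefore

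$$\mathcal P_i(V_i)\le(k+1)\zeta+\Delta_{i-1}.$$

Now condition on $c_0,\dots,c_k$, and stop the run before any product that would make one of $c_i,\dots,c_k$ visible. Each shift belonging to a link beyond $i$ then meets the hypothesis of Lemma 8.1. Adding these shifts one at a time, and accounting for the probability of stopping, we get

$$\Delta_i\le\Delta_{i-1}+(k+1)\zeta+4(k+1)M\sqrt{Q/n_0}.$$

Hence $\Delta_k\le0.025+0.04<0.1$. Since $T_k$ is the whole transcript, (iii) follows. □

An algorithm that performs the task of the BP with $\eta=1$ and success probability $0.9$ distinguishes these two distributions. So, for any polynomial budget of reads and suitable $m$ and $n$, that task needs $\Omega(W^{2/5})$ products. This matches Theorem 5.2 up to logarithmic factors.

## 9 Conclusions

When single columns can be read, high-accuracy linear feasibility does not require $\sqrt m$ products with the whole matrix per bit. A randomized method with the two-level structure of Chubanov's needs only $\tilde O(m^{2/5})$, and it rescales once per bit.

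The exponent is optimal for the Basic Procedure, but we have not shown it to be optimal for problem (3). In terms of $m$, Theorem 8.2 gives only $\tilde\Omega(m^{1/4})$ products. Its instances have dimension much larger than $W$, whereas the Main Algorithm has $W=\tilde O(m)$, and a better method might exploit this.

We have not analyzed finite precision. Our bounds say nothing new when $n$ is small enough for all columns to be read. It would be useful to lower the number of reads, and to find a way of drawing the indices that avoids scanning the stored products.
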